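\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Gs}{\Gamma_{\rm soft}}
\newcommand{\Gh}{\Gamma_{\rm hard}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}
\title{Mixture-of-Experts in Closed Loop:\\ A Data-Rate Theorem for Finite-Rate Gating}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The gate of a Mixture-of-Experts (MoE) model is a memoryless channel of rate $I(X;T)$. We determine how small this rate can be when the gate must keep an unstable linear plant bounded by choosing among finitely many affine experts with a shared gain. We give exact small-disturbance thresholds, in every dimension, for soft (randomized) and hard (deterministic) gates. They can exceed the classical data-rate bound $\ln|\det A|$. With integer offsets, some finite bank reaches that bound if and only if an associated self-affine measure has full dimension. For a scalar pole $a\in(1,2)$, hard gates reach $\ln a$ if and only if $a$ is not a root of a nonzero polynomial with coefficients $0,\pm1$, and four experts then suffice. Soft gates reach it whenever $a$ is neither a Pisot nor a Salem number, and never when $a$ is Pisot. At the golden ratio, a hard gate with two experts needs $22.5\%$ more than the classical rate.
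\end{abstract}

\section{Introduction}

An MoE model sends each input $X$ to an expert $T$ chosen by a gate~\cite{jacobs,fedus}. Khalesi and Deylam Salehi~\cite{source} model the gate as a memoryless channel and measure its communication cost by $R_g=I(X;T)$. They motivate this by bandwidth-limited aerospace systems, and suggest that it extends the data-rate theorems of control to MoE decision systems. Their results, like those of the sequel~\cite{sequel}, concern independent inputs with a fixed law. In a feedback loop the gate determines the law of its own input, so the suggested extension remains to be established: \emph{what gating rate does a given expert bank need to stabilize a given plant?}

For a plant with expanding matrix $A$, the classical answer is $\ln|\det A|$~\cite{nair,tatikonda}; see~\cite{kostina} for fixed-length messages and~\cite{li} for a recent directed-information version. These results let the receiver use past messages, whereas an expert bank acts on the current index alone. Shafieepoorfard, Raginsky and Meyn~\cite{srm} introduced control under a steady-state constraint on $I(X;T)$, derived optimality conditions, and solved a linear-Gaussian example with a continuum of inputs. Invariant densities of particular memoryless quantized loops go back to Delchamps~\cite{delchamps}. We know of no earlier determination of the least such rate for a finite bank.

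\textbf{Novelty and Contribution:} Theorem~\ref{th:exact} gives the exact thresholds for soft and hard gates. Theorem~\ref{th:dim} shows that their equality with the classical bound is governed by the dimension of a self-affine measure. Theorem~\ref{th:scalar} turns this into arithmetic conditions on a scalar pole. Thus the extension suggested in~\cite{source} is true for almost every sufficiently large stabilizing bank, and false for explicit plants with uniformly quantized inputs, however many experts they have.

The main new tool is the construction behind Theorem~\ref{th:dim}(c). It turns a measure of full dimension, which may be singular, into a closed loop with a stationary density, at arbitrarily small extra rate.

Several ideas are borrowed. The balance between information and volume growth, and the role of time reversal, come from the thermodynamics of feedback~\cite{touchette,horowitz}. For scalar plants and uniform weights, our soft exponent measures the growth of the number of $\beta$-expansions. Feng and Sidorov~\cite{fs} studied that growth for Pisot bases, and Kempton~\cite{kempton} did so under absolute continuity. Our Pisot obstruction adapts an argument of Erd\H{o}s~\cite{erdos}, and the positive parts of Theorem~\ref{th:scalar} use the dimension formulas of~\cite{hochman,varju,rv}.

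\textbf{Organization:} Section~\ref{sec:model} sets up the loop. Sections~\ref{sec:exact} and~\ref{sec:classical} state the theorems, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:end} lists what remains open. The proofs are in the appendices.

\section{MoE as a Feedback System}\label{sec:model}

\textbf{System Model:} The plant has state $X_j\in\R^d$ and input matrix $B\in\R^{d\times r}$. Expert $g\in[n]$ applies a linear feedback common to all experts, minus its own offset $u_g\in\R^r$. Absorbing the common feedback into $A$ gives
\begin{equation}\label{eq:loop}
X_{j+1}=f_{T_j}(X_j)+W_j,\qquad f_g(x)=Ax-Bu_g .
\end{equation}
The gate draws $T_j\sim P(\cdot|X_j)$, and the disturbances $W_j$ are bounded and i.i.d. We assume that $(A,B)$ is controllable and that all eigenvalues of $A$ lie outside the unit circle. We choose coordinates in which $\lambda=\|A^{-1}\|<1$, and put
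\[
\Lambda=\ln|\det A| .
\]
Information is measured in nats. We write $h$ for differential entropy, $h_b$ for binary entropy, and $\fl{\cdot}$ for the coordinatewise floor.

\textbf{Viable Banks:} A bank is \emph{viable} if there are a nonempty compact set $C$ and $\varepsilon>0$ such that each point of $C^+=\{x:\operatorname{dist}(x,C)\le\varepsilon\}$ is mapped into $C$ by some $f_g$. This says that the bank can reject small disturbances when the rate is unconstrained. Viability survives small changes of the offsets and the addition of experts. Every large enough centered box in $\Z^r$ is viable, as one sees by rounding a stabilizing linear feedback. Thresholds below always refer to viable banks.

\textbf{Rate-Constrained Objective:} A \emph{steady state} for the disturbance $W$ is a pair $(X,T)$, independent of $W$, such that $X$ is bounded, has a density, and has the same law as $f_T(X)+W$. Its gate is $P_{T|X}$ and its rate is $I(X;T)$. It is \emph{hard} if $T$ is a function of $X$; the rate is then $H(T)$. If $W$ has a density, every stationary law of \eqref{eq:loop} is automatically bounded and has a density. We also allow $W=0$. We seek the least rate of a steady state.

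\section{The Exact Gating Threshold}\label{sec:exact}

For a word $w\in[n]^k$, let $f_w=f_{w_{k-1}}\circ\dots\circ f_{w_0}$. For a probability vector $p$ with positive entries, let $p(w)=\prod_jp_{w_j}$ and
\begin{equation}\label{eq:Z}
Z_k^{\rm soft}(x)=\sum_{w:\,f_w(x)\in C}p(w),\qquad
Z_k^{\rm hard}(x)=\max_{w:\,f_w(x)\in C}p(w),
\end{equation}
with $\max\emptyset=0$. Thus $Z_k^{\rm soft}(x)$ is the chance that a gate which ignores its input steers $x$ into $C$ in $k$ steps. For $\star\in\{{\rm soft},{\rm hard}\}$, define
\begin{equation}\label{eq:Gamma}
\gamma_\star(p)=\limsup_{k\to\infty}-\frac1k\ln Z_k^\star(x),\qquad
\Gamma_\star=\inf_p\gamma_\star(p).
\end{equation}
Appendix~\ref{app:exact} shows that the limsup has the same finite value at Lebesgue-almost every $x\in C^+$. This value is what $\gamma_\star(p)$ denotes.

\begin{theo}[Data-rate theorem for MoE gating]\label{th:exact}
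For every viable bank the following hold.
\begin{itemize}
\item[(a)] For every bounded $W$, every steady state satisfies $I(X;T)\ge\Gs$ and $H(T)\ge\Gh$.
\item[(b)] For each $\delta>0$ there is $\sigma>0$ such that every $W$ with $|W|\le\sigma$ admits a steady state with $I(X;T)\le\Gs+\delta$, and one with $H(T)\le\Gh+\delta$. The second can be taken hard if $W$ has a density. Both gates can be chosen to keep every trajectory from $C$ bounded.
\end{itemize}
\end{theo}

The proof is in Appendix~\ref{app:exact}. In particular, the thresholds do not depend on the choice of $C$.

\begin{remark}[Communication interpretation]
If the index $T$ is read off the current output of a memoryless link, the capacity of that link must be at least $\Gs$. If many independent loops share a noiseless link and common randomness, then asymptotically $I(X;T)$ nats per loop and step suffice, with no memory across steps~\cite{sfrl}. A receiver \emph{with} memory needs an average rate of only $\Lambda+o(1)$, because the block policy of Appendix~\ref{app:exact} uses $O(e^{k\Lambda})$ messages per $k$ steps. So $\Gamma_\star-\Lambda$ is the price of memoryless routing.
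\end{remark}

\section{When the Classical Rate Suffices}\label{sec:classical}

\subsection{A Dimension Criterion}

Let $p$ be a law on finitely many offsets, with zero entries now allowed. Let $\nu_p$ be the law of
\begin{equation}\label{eq:xi}
\xi=\sum_{j\ge0}A^{-j-1}Bu_{T_j},\qquad T_j\text{ i.i.d.\ with law }p .
\end{equation}
Call $\nu_p$ \emph{full} if its information dimension is $d$, that is, if $H(\fl{t\xi})/\ln t\to d$ as $t\to\infty$.

\begin{theo}[Dimension criterion]\label{th:dim}
We always have $\Lambda\le\Gs\le\Gh$.
\begin{itemize}
\item[(a)] If $\Gs=\Lambda$, then $\nu_p$ is full for some $p$ on the bank. If $\Gh=\Lambda$, this $p$ can be chosen with $H(p)=\Lambda$.
\item[(b)] If $\nu_p$ has a density for some $p$ on the bank, then $\Gs=\Lambda$ and $\Gh\le H(p)$. For $n\ge n_0(A,B)$ and uniform $p$, it has a density for Lebesgue-almost every $(u_1,\dots,u_n)$.
\item[(c)] There is a finite set $V\subset\Z^r$, depending only on $(A,B)$, with the following property. If $p$ is a law on a finite set $U\subset\R^r$ and $\nu_p$ is full, then every viable bank containing $U+V$ has $\Gs=\Lambda$ and $\Gh\le H(p)$.
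\end{itemize}
Consequently, some finite bank in $\Z^r$ has $\Gs=\Lambda$ if and only if $\nu_p$ is full for some finitely supported $p$ on $\Z^r$. The same holds for $\Gh$, with the added condition $H(p)=\Lambda$.
\end{theo}

The proof is in Appendix~\ref{app:dim}. The almost-everywhere statement is in the spirit of~\cite{jps}. It uses more experts, but needs neither $\|A^{-1}\|<1/2$ nor an invertible $B$.

\subsection{Scalar Plants with Uniformly Spaced Experts}

A real algebraic integer $a>1$ is a \emph{Pisot number} if its other conjugates lie in the open unit disk. It is a \emph{Salem number} if they lie in the closed disk and at least one lies on the circle.

\begin{theo}[Arithmetic classification]\label{th:scalar}
Let $f_g(x)=ax-g$ for $g=0,\dots,n-1$, where $1<a<n$ and $a\notin\Z$. Call $a$ \emph{resonant} if it is a root of a nonzero integer polynomial whose coefficients are all smaller than $a$ in absolute value.
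\begin{itemize}
\item[(a)] If $a$ is not resonant, then $\Gs=\Gh=\ln a$ for all $n\ge2\lceil a\rceil$. This covers every transcendental and every rational $a$.
\item[(b)] If $a<2$ is resonant, then $\Gh>\ln a$ for every $n$.
\item[(c)] If $a$ is neither Pisot nor Salem, then $\Gs=\ln a$ for all large $n$.
\item[(d)] If $a$ is Pisot, then $\Gs>\ln a$ for every $n$.
\end{itemize}
\end{theo}

The proof is in Appendix~\ref{app:scalar}. These banks are viable: take for $C$ the interval of length one centered at $(n-1)/(2a-2)$.

\begin{remark}[Soft versus hard routing]
Resonant poles are dense in $(1,2)$: truncate an expansion $1=\sum_{j\ge1}t_ja^{-j}$ with $t_j\in\{0,1\}$, and solve for $a$. Hence, for each $n\ge4$, the excess $\Gh-\ln a$ is positive on a countable dense subset of $(1,2)$ and zero on the rest. At resonant poles in $(1,2)$ that are neither Pisot nor Salem, randomizing the gate strictly lowers the threshold once $n$ is large.
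\end{remark}

\begin{remark}[Salem poles]
For Salem poles, Theorem~\ref{th:dim} reduces the soft problem to a question about dimension that we do not settle. Cheng \emph{et al.}~\cite{cheng} prove that $\nu_p$ is not full for two digits at the two quartic Salem numbers in $(1,2)$. For these poles, $\Gs>\ln a$ when $n=2$.
\end{remark}

\section{Numerical Examples}\label{sec:examples}

Let $\varphi=(1+\sqrt5)/2$, which is Pisot. Its square root solves $z^4=z^2+1$ and has the conjugate $-\sqrt\varphi$, so it is resonant but neither Pisot nor Salem. Theorem~\ref{th:scalar} gives three kinds of behavior.
\begin{center}
\begin{tabular}{llll}
\hline
Pole $a$ & Experts & $\Gs$ & $\Gh$\\ \hline
$3/2$ or $\pi/2$ & $n\ge4$ & $=\ln a$ & $=\ln a$\\
$\sqrt\varphi$ & all large $n$ & $=\ln a$ & $>\ln a$\\
$\varphi$ & all $n\ge2$ & $>\ln a$ & $>\ln a$\\ \hline
\end{tabular}
\end{center}
The excess can be substantial.

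\begin{prop}\label{pr:golden}
For $a=\varphi$ and $n=2$,
\[
\Gh=h_b\Big(\frac{5-\sqrt5}{10}\Big)=0.5895\ldots,\qquad\text{whereas}\qquad \ln\varphi=0.4812\ldots
\]
\end{prop}

The proof is in Appendix~\ref{app:golden}. Nearby poles behave differently. By Shmerkin and Solomyak~\cite[Thm.~A]{ss}, for all $a\in(1,2)$ outside a set of Hausdorff dimension zero, $\nu_p$ has a density for every $p$ on $\{0,1\}$ with $H(p)>\ln a$. Theorem~\ref{th:dim}(b) then gives $\Gh=\ln a$ with the same two experts. So the threshold jumps by $22.5\%$ at $\varphi$. Such a jump is possible because the disturbance level $\sigma$ in Theorem~\ref{th:exact}(b) depends on the pole.

\section{Conclusion}\label{sec:end}

The gating rate obeys an exact data-rate theorem. Its threshold is the classical one for generic large banks, and can be strictly larger when the pole and the offsets satisfy arithmetic relations. We leave open whether the extra experts $V$ in Theorem~\ref{th:dim}(c) can be dropped, and we do not classify Salem poles. Our results also assume a known plant and a shared gain. They do not cover experts with different gains, or the number of samples needed to learn a gate near the threshold.

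\appendices

\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}

Let $K$ be the compact set of all sums $\sum_{j\ge0}A^{-j-1}Bu_{w_j}$. These are exactly the points that have a bounded undisturbed trajectory. Viability gives $C^+\subset K$. It also gives $|C|>0$, because $C^+\subset\bigcup_gf_g^{-1}(C)$. Here $|\cdot|$ denotes volume.

\subsection{A zero--one law}

\begin{lemma}\label{le:01}
If $G\subset K$ has positive volume and $f_g^{-1}(G)\subset G$ for all $g$, then $|K\setminus G|=0$.
\end{lemma}
\begin{proof}
Let $E$ be a centered ball containing $K-K$. For $x\in K$ and $k\ge1$, choose $w\in[n]^k$ with $f_w(x)\in K$. The subset $f_w^{-1}(G)$ of $G$ lies in $x+A^{-k}E$ and fills a fraction $|G|/|E|$ of it. The ellipsoids $A^{-k}E$ are nested, symmetric, and shrink to $0$, so the usual Vitali argument proves Lebesgue's density theorem for them. Almost every point outside $G$ therefore has density zero, and cannot lie in $K$.
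\end{proof}

Let $O_L$ be the set of points that some word of length $L$ maps into $C$. These sets increase with $L$, and by the lemma their union is almost all of $K$. On that union, the limsup in \eqref{eq:Gamma} is at most $\ln(1/p_{\min})$. Since $Z^\star_{k+1}(x)\ge p_gZ^\star_k(f_g(x))$, the lemma applies to every finite sublevel set of the limsup that has positive volume. Hence the limsup is constant almost everywhere on $K$.

\subsection{Converse}

We first remove the disturbance. Let $N=\sum_{i\ge0}A^{-i-1}W_i$ be independent of $(X,T)$. Then $AN=W_0+N'$, where $N'$ is a copy of $N$ independent of $W_0$. Therefore $f_T(X+N)=f_T(X)+W_0+N'$ has the law of $X+N$. So $(X+N,T)$ is a steady state for $W=0$, and $I(X+N;T)\le I(X;T)$. We may thus assume $W=0$.

Let $\pi$ be the law of $T$, and fix a positive $p$. Put $s(x,g)=\ln(P(g|x)/p_g)$ in the soft case and $s(x,g)=\ln(1/p_g)$ in the hard case. Then $c=\E s(X,T)$ equals $I(X;T)+D(\pi\|p)$ or $H(T)+D(\pi\|p)$, respectively. Run the stationary loop and let $S_j=\sum_{i<j}s(X_i,T_i)$.

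By Birkhoff's theorem, $\lim S_j/j\le c$ with positive probability. Since $X_0\in K$ has a density, there is an $L$ such that this event meets $\{X_0\in O_L\}$ with positive probability. Almost surely on the intersection, visits to $O_L$ have a positive limiting frequency. Fix $\delta\in(0,1)$. On the intersection, for all large $k$,
\begin{equation}\label{eq:visit}
\text{some }j\in[(1-\delta)k,\,k-L]\text{ has }X_j\in O_L\text{ and }S_j\le(c+\delta)k .
\end{equation}
So there are $k_0$, $\theta>0$, and a set of $x$ of positive volume such that, given $X_0=x$, the event \eqref{eq:visit} has probability at least $\theta$ for each $k\ge k_0$.

Fix such $x$ and $k$. A single $j$ works with probability at least $\theta/k$; let $\mathcal W$ be the corresponding set of words of length $j$. In the soft case, $p(w)$ is $e^{-S_j}$ times the probability that the gate produces $w$ from $x$. Hence $p(\mathcal W)\ge e^{-(c+\delta)k}\theta/k$. In the hard case, every $w\in\mathcal W$ has $p(w)\ge e^{-(c+\delta)k}$.

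Each word in $\mathcal W$ extends, by $k-j\le\delta k$ letters, to a word mapping $x$ into $C$. Thus $\gamma_\star(p)\le c+\delta+\delta\ln(1/p_{\min})$. Let $\delta\to0$ and then $p\to\pi$.

\subsection{Achievability}

\emph{Step 1: a block policy.} Choose $p$ with $\gamma_\star(p)<\Gamma_\star+\delta/3$, and write $Z_k=Z_k^\star$. Take a smooth partition of unity $\{\psi_i\}$ on $\R^d$, made of lattice translates of a bump whose support has diameter at most $\varepsilon/2$. Let $M=\sup\sum_i|\nabla\psi_i|$.

For each $i$ such that $\{x\in C^+:\psi_i(A^kx)>0\}$ is nonempty, let $x_i$ maximize $Z_k$ on this set. The maximum exists and is positive, because $Z_k$ takes finitely many values and $Z_k\ge p_{\min}^k$ on $C^+$. In the soft case, let $Q_i$ be $p^{\otimes k}$ conditioned on $f_w(x_i)\in C$. In the hard case, let $Q_i$ be the point mass at a maximizing word in \eqref{eq:Z} for $x_i$.

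From $x\in C^+$, draw $i$ with probability $\psi_i(A^kx)$, draw $w\sim Q_i$, and play $w$. The final state is
\[
f_w(x_i)+A^k(x-x_i)+\sum_{j<k}A^{k-1-j}W_j .
\]
It lies in $C^+$ provided that $\sigma\sum_{j<k}\|A\|^j\le\varepsilon/2$.

\emph{Step 2: a stationary density.} The policy sends a density $\rho$ to a density $\mathcal L\rho$. This is $\sum_{i,w}Q_i(w)(f_w)_*[\rho\,\psi_i(A^k\cdot)]$, convolved with the law of the accumulated disturbance. The product and chain rules give an inequality of Lasota--Yorke type~\cite{ly} for the total variation of the gradient:
\[
\|\nabla\mathcal L\rho\|_1\le\lambda^k\|\nabla\rho\|_1+M .
\]
Let $\mathcal B$ be the set of probability densities on $C^+$ with $\|\nabla\rho\|_1\le M'$, where $M'\ge M/(1-\lambda)$ is large enough to make $\mathcal B$ nonempty. This set is convex, compact in $L^1$, and mapped into itself. So it contains a fixed point of $\mathcal L$.

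The set $\mathcal B$ does not depend on $k$ or $W$, and it is uniformly integrable. The functions $(-k^{-1}\ln Z_k-\gamma_\star(p))^+$ are uniformly bounded on $C^+$ and tend to zero almost everywhere. We can therefore fix $k$, and then $\sigma$, so that
\begin{equation}\label{eq:cost}
\frac1k\int\rho\,\ln\frac1{Z_k}\le\Gamma_\star+\frac{2\delta}3\qquad\text{for all }\rho\in\mathcal B .
\end{equation}

\emph{Step 3: removing the memory.} Run one block from the fixed point, and let $J$ be independent and uniform on $\{0,\dots,k-1\}$. Since $X_k$ has the law of $X_0$, the pair $(X_J,T_J)$ is a steady state. Given $i$ and $T_0^{j-1}$, the letter $T_j$ is independent of $X_j$. In the soft case, convexity and the chain rule give
\[
I(X_J;T_J)\le\E D(P_{T_J|X_J}\|p)\le\frac1k\sum_{j<k}\E D(P_{T_j|i,T_0^{j-1}}\|p)=\frac1k\E D(Q_i\|p^{\otimes k}).
\]
In the hard case, $H(T_J)\le\E\ln(1/p_{T_J})$. In both cases the right side equals $k^{-1}\E\ln(1/Z_k(x_i))$. Since $Z_k(x_i)\ge Z_k(X_0)$, the bound \eqref{eq:cost} applies.

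Let $S$ be the closure of the set of states that the block policy can visit from $C^+$ under disturbances of norm at most $\sigma$. It is compact. Call $g$ \emph{safe} at $x\in S$ if the closed $\sigma$-ball about $f_g(x)$ lies in $S$. Each $x\in S$ has a safe expert, and $T_J$ is almost surely safe at $X_J$. Choose a version $P$ of the gate that uses only safe experts on $S$. It keeps every trajectory from $C$ in $S$.

\emph{Step 4: making the gate hard.} Suppose that $W$ has a density $q$. By passing to an ergodic component, we may assume that the stationary density $\rho$ of $P$ is ergodic, without increasing $\E\ln(1/p_T)$.

Partition $S$ by the support of $P(\cdot|x)$ and by a grid of mesh $1/l$. Split each piece $E$ among its supported experts, giving volume $\int_EP(g|x)\,dx$ to $g$. The resulting hard gates $P_l$ use only experts with $P(g|x)>0$, and converge weak-$*$ to $P$ in $L^\infty(S)$.

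The one-step operator of $P_l$ preserves the set of densities that vanish outside $\{\rho>0\}$. Its values have the form $\mu*q$, with $\mu$ a probability measure on a fixed closed ball. These convolutions form a convex $L^1$-compact set. So $P_l$ has a stationary density $\rho_l\ll\rho$, and a subsequence converges in $L^1$ to some $\rho'\ll\rho$. The joint laws $\rho_lP_l$ then converge weakly to $\rho'P$. Hence $\rho'$ is stationary for $P$, and ergodicity gives $\rho'=\rho$. The laws of $T$ converge, so some $P_l$ has $H(T)\le\Gh+\delta$. \hfill$\square$

\section{Proof of Theorem~\ref{th:dim}}\label{app:dim}

\subsection{Two lemmas}

\begin{lemma}\label{le:balance}
In a steady state for $W=0$, with $X^+=f_T(X)$, we have $I(X;T)=\Lambda+I(X^+;T)$.
\end{lemma}
\begin{proof}
Let $\rho$ be the density of $X$, and let $P^-$ be the conditional law of $T$ given $X^+$. A change of variables gives, almost surely,
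\[
\ln P(T|X)-\ln P^-(T|X^+)=\Lambda+\ln\rho(X^+)-\ln\rho(X).
\]
The left side is integrable, with mean $I(X;T)-I(X^+;T)$. An integrable difference of two identically distributed variables has mean zero: truncate both and use dominated convergence.
\end{proof}

With Theorem~\ref{th:exact}(b) for $W=0$, this gives $\Gs\ge\Lambda$. The inequality $\Gh\ge\Gs$ is immediate from \eqref{eq:Z}.

\begin{lemma}\label{le:full}
A bounded random vector $\xi$ has information dimension $d$ if and only if $H(\fl{A^k\xi})=k\Lambda-o(k)$.
\end{lemma}
\begin{proof}
For invertible $M$, put $\Delta(M)=\ln|\det M|-H(\fl{M\xi})$. Suppose $\|MM'^{-1}\|\le1$. By comparing volumes, each cell of $\fl{M\cdot}$ meets at most $O(|\det M'|/|\det M|)$ cells of $\fl{M'\cdot}$. Hence $\Delta(M)\le\Delta(M')+O(1)$, with a constant depending only on $d$. Up to constants, $\Delta(tI)$ is therefore nondecreasing in $t$, and $\Delta(A^k)$ lies between $\Delta(\lambda^{-k}I)$ and $\Delta(\|A\|^kI)$.
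\end{proof}

\subsection{Part (a)}

By Theorem~\ref{th:exact}(b) and Lemma~\ref{le:balance}, there are steady states for $W=0$ with $\epsilon_l=I(X^+;T)\to0$. We may assume that their marginals $\pi_l$ converge to some $p$. If $\Gh=\Lambda$, we choose them with $H(\pi_l)\to\Lambda$, so that $H(p)=\Lambda$.

In the $l$th stationary loop, the future depends on $T_j$ only through $X_{j+1}$. Thus
\begin{equation}\label{eq:almostiid}
D(P_{T_0^{k-1}}\|\pi_l^{\otimes k})=\sum_{j<k}I(T_j;T_{j+1}^{k-1})\le k\epsilon_l .
\end{equation}
Marton's inequality~\cite{marton} couples a word whose divergence from a product law is at most $k\epsilon$ to that product law, with an expected fraction of at most $\sqrt{\epsilon/2}$ disagreements. So we can couple $T_0^{k-1}$ to the i.i.d.\ letters $\tilde T_j$ that define $\xi\sim\nu_p$, with an expected fraction of disagreements at most $\theta_l=\sqrt{\epsilon_l/2}+\|\pi_l-p\|_{\rm TV}$.

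Up to a bounded error,
\[
A^kX_0-A^k\xi=\sum_{j<k}A^{k-1-j}B(u_{T_j}-u_{\tilde T_j}).
\]
For large $l$, subadditivity and concavity of entropy give
\[
H(\fl{A^kX_0})\le H(\fl{A^k\xi})+k\,[h_b(\theta_l)+2\theta_l\ln n]+O(1).
\]
A bounded vector with a density has information dimension $d$~\cite{renyi59}, so the left side is $k\Lambda-o(k)$. Divide by $k$, let $k\to\infty$, and then let $l\to\infty$. Since always $H(\fl{A^k\xi})\le k\Lambda+O(1)$, Lemma~\ref{le:full} shows that $\nu_p$ is full.

\subsection{Part (b)}

If $\nu_p$ has a density, then $(\xi,T_0)$ is a steady state for $W=0$, and $f_{T_0}(\xi)$ is independent of $T_0$. Its rate is $\Lambda$ by Lemma~\ref{le:balance}. Theorem~\ref{th:exact}(a) gives both claims about the thresholds.

Now let $p$ be uniform and let the $u_g$ be independent standard Gaussian vectors. For $\omega\in\R^d$, put $c_j=B^\top(A^\top)^{-j-1}\omega$. Let $T,T'$ be independent uniform sequences, and let $e_g$ be the unit vectors of $\R^n$. Then
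\[
\E|\hat\nu_p(\omega)|^2=\E e^{-|\Sigma|^2/2},\qquad \Sigma=\sum_{j\ge0}c_j\otimes(e_{T_j}-e_{T_j'}).
\]
By controllability, $\max_{0\le i<d}|c_{j+i}|$ is comparable to $|(A^\top)^{-j}\omega|$. Fix a large $\ell\ge d$, and let $j_s$ maximize $|c_j|$ over $s\ell\le j<s\ell+d$. Then $|c_{j_{s+1}}|\le|c_{j_s}|/4$. Moreover, there is $\kappa=\kappa(A,B)>0$ such that, for large $|\omega|$, we have $|c_{j_s}|\ge|\omega|^{1/2}$ whenever $1\le s\le m=\fl{\kappa\ln|\omega|}$.

Condition on all letters except $T_{j_1},\dots,T_{j_m}$. Two choices that first differ at $s$ give values of $\Sigma$ at distance at least $\sqrt2(1-\frac13)|c_{j_s}|$. So at most one of the $n^m$ choices has $|\Sigma|<|\omega|^{1/2}/3$, and
\[
\E|\hat\nu_p(\omega)|^2\le n^{-m}+e^{-|\omega|/18}.
\]
This is integrable at infinity once $\kappa\ln n>d$. Then $\nu_p$ almost surely has an $L^2$ density.

\subsection{Part (c)}

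By Theorem~\ref{th:exact}(a), it suffices to construct steady states for a bounded disturbance of our choosing. We build an ideal loop of rate at most $\Lambda$ whose disturbance is almost independent of its state. We couple that disturbance to a truly independent one. Mismatches are rare, and a short burst of extra inputs cancels each of them many steps later. We identify experts with their offsets.

\emph{Step 1: the ideal loop.} Let $q$ be the uniform law on a centered ball of fixed radius $\varepsilon_0\le1$. Let $T_j'\sim p$ and $\zeta_j'\sim q$ be all independent. For $m\ge1$, put
\[
X_j'=\sum_{i\ge0}A^{-i-1}\big(BT_{j+i}'-A^{-m}\zeta_{j+i}'\big),
\]
so that
\begin{equation}\label{eq:ideal}
X_{j+1}'=AX_j'-BT_j'+A^{-m}\zeta_j' .
\end{equation}
Let $N=-\sum_{i\ge1}A^{-i}\zeta_i'$ and $h_m=h(\xi+A^{-m}N)$, with $\xi\sim\nu_p$ independent of $N$. Then $h(X_0')=h_m$.

The vector $AX_0'-BT_0'=X_1'-A^{-m}\zeta_0'$ has entropy $h_{m-1}$, because $N-\zeta_0'$ has the law of $AN$. Since $X_1'$, $T_0'$ and $\zeta_0'$ are independent,
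\begin{equation}\label{eq:delta}
\delta_m:=I(\zeta_0';X_0',T_0')=h_{m-1}-h_m,\qquad I(X_0';T_0')=\Lambda-\delta_m\le\Lambda .
\end{equation}
The vector $N$ is bounded and has finite entropy. Therefore
\[
h_m=I(\xi;A^m\xi+N)+h(N)-m\Lambda\ge H(\fl{A^m\xi})-m\Lambda-O(1)=-o(m),
\]
by Lemma~\ref{le:full}. The nonnegative numbers $\delta_m$ telescope, so $\liminf\delta_m=0$.

From now on we generate this loop forward in time. Draw $X_0'$ from its law above. At time $j$, draw $T_j'$ from its conditional law given $X_j'$. Then draw $\zeta_j'$ from its conditional law $\kappa_j$ given $(X_j',T_j')$, and apply \eqref{eq:ideal}. By induction, every triple $(X_j',T_j',\zeta_j')$ keeps its original law. Pinsker's inequality gives $\E\|\kappa_j-q\|_{\rm TV}\le\sqrt{\delta_m/2}$.

\emph{Step 2: the error loop.} Starting from $Y_0=0$, run
\begin{equation}\label{eq:error}
Y_{j+1}=AY_j-B\eta_j+\zeta_j-\zeta_j' .
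\end{equation}
The input $\eta_j\in\Z^r$ and a target $t_j\in\R^d$ are determined by the past, as described below. Given the past and $T_j'$, draw $(\zeta_j,\zeta_j')$ from a coupling of $q$ and $\kappa_j$ that maximizes the probability of $\zeta_j-\zeta_j'=t_j$. Call time $j$ a \emph{failure} if this equality does not hold.

By controllability, choose $F$ with $(A-BF)^d=0$. Fix $L\ge d$. Up to and including the first failure, set $\eta_j=0$ and $t_j=0$. After a failure at time $j-1$, discard any previous plan and compute
\[
z_0=Y_j,\qquad z_{i+1}=Az_i-B\fl{Fz_i}.
\]
The new plan plays $\fl{Fz_0},\dots,\fl{Fz_{L-1}}$ and then zeros. Its first target is $-A^{1-L}z_L$, and its later targets are zero. If no new failure occurs, then
\begin{equation}\label{eq:plan}
Y_{j+i}=z_i-A^{i-L}z_L\qquad(1\le i\le L).
\end{equation}
So $Y$ returns exactly to zero and stays there.

Since $z_{i+1}=(A-BF)z_i+B(Fz_i-\fl{Fz_i})$, nilpotency gives $|z_L|\le M_0(A,B)$, whatever $z_0$ is. By \eqref{eq:plan}, $|\eta_j-FY_j|\le\sqrt r+\|F\|M_0$ at all times. Using nilpotency again in \eqref{eq:error} bounds $Y_j$, and hence $\eta_j$, in terms of $(A,B)$ alone. Thus $\eta_j$ lies in a finite set $V\ni0$ that does not depend on $L$, $m$ or $p$.

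A translation of $q$ by $t$ changes it by $O(|t|)$ in total variation. Each time is therefore a failure with probability at most $\theta=\sqrt{\delta_m/2}+c\lambda^L$, with $c$ independent of $L$ and $m$. A nonzero $\eta_j$ requires a failure in the preceding $L$ steps, so
\begin{equation}\label{eq:rare}
\Pr(\eta_j\ne0)\le L\theta .
\end{equation}

\emph{Step 3: the true loop.} Set $\eta_j=0$ for $j<0$, and define
\[
T_j=T_j'+\eta_{j-m}\in U+V,\qquad
X_j=X_j'+A^{-m}Y_j+\sum_{i=1}^mA^{-i}B\eta_{j-m+i-1}.
\]
Substituting \eqref{eq:ideal} and \eqref{eq:error} gives
\[
X_{j+1}=AX_j-BT_j+A^{-m}\zeta_j .
\]
The states are uniformly bounded. Given the past and $T_j'$, the law of $\zeta_j$ is $q$, so $\zeta_j$ is independent of $(X_j,T_j)$.

Let $J$ be independent and uniform on $\{0,\dots,k-1\}$. If $L\theta\le1/2$, then \eqref{eq:rare} gives $H(\eta_{J-m})\le\beta:=h_b(L\theta)+L\theta\ln\#V$. Given $X_J'$, the letter $T_J'$ is independent of $(X_J,\eta_{J-m})$. With \eqref{eq:delta}, we obtain
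\[
H(T_J)\le H(p)+\beta,\qquad I(X_J;T_J)\le\beta+I(X_J,\eta_{J-m};T_J')\le\beta+\Lambda .
\]
Take a weak limit point of $(X_J,T_J)$ as $k\to\infty$. It is a steady state for $W=A^{-m}\zeta_0$, and it has a density because $W$ does. Both bounds persist, since mutual information is weakly lower semicontinuous. Choosing first $L$ and then $m$ makes $\beta$ arbitrarily small. This proves (c).

The final assertion of the theorem follows from (a) and (c), since large integer boxes are viable. \hfill$\square$

\section{Proof of Theorem~\ref{th:scalar}}\label{app:scalar}

For $p$ on finitely many integers, let $G(p)=\inf_kk^{-1}H(\sum_{j<k}T_ja^j)$ be the Garsia entropy; the infimum is also the limit. Say that $p$ has \emph{no overlaps} if distinct words of equal length over its support have distinct sums. We use the following results of~\cite{hochman,varju,rv}, as stated in~\cite[Thms.~1.2 and~4.2]{ff}.
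\begin{itemize}
\item[(D1)] If $p$ has no overlaps, then $\dim\nu_p=\min\{1,H(p)/\ln a\}$.
\item[(D2)] If $a$ is algebraic, then $\dim\nu_p=\min\{1,G(p)/\ln a\}$.
\end{itemize}
These measures are exact dimensional~\cite{fh}, so $\dim$ is also their information dimension.

\emph{Part (a).} Choose a positive $p$ on $U=\{1,\dots,\lceil a\rceil\}$ with $H(p)=\ln a$. It has no overlaps, so $\nu_p$ is full by (D1).

In the proof of Theorem~\ref{th:dim}(c), take $F=a$. Then $z_i\in[0,1)$ for $i\ge1$, and
\[
z_i-a^{i-L}z_L=\sum_{l=i}^{L-1}a^{i-l-1}\fl{az_l}\in[0,z_i]\qquad(1\le i\le L).
\]
Thus $aY_j-\eta_j\in[0,1)$ at all times, and $Y_j\in[-2\varepsilon_0,1+2\varepsilon_0]$. Since $a\notin\Z$, a small $\varepsilon_0$ allows $V=\{-1,0,\dots,\fl a\}$. Then $U+V=\{0,\dots,2\lceil a\rceil-1\}$, as required.

A rational $a$ is not resonant. Its numerator in lowest terms is at least $a$, and divides the lowest nonzero coefficient of every integer polynomial vanishing at $a$.

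\emph{Part (b).} If $\Gh=\ln a$, Theorem~\ref{th:dim}(a) gives a full $\nu_p$ with $H(p)=\ln a>0$. So $p$ has at least two atoms. A polynomial with coefficients $0,\pm1$ that vanishes at $a$ yields two distinct words over two such atoms, with equal lengths and equal sums. Hence $G(p)<H(p)=\ln a$, which contradicts (D2).

\emph{Part (c).} By (a), we may assume that $a$ is algebraic. Let $P$ be its primitive minimal polynomial, of degree $e$. Let $M$ be the Mahler measure of $P$, that is, the absolute value of its leading coefficient times the product of the moduli of its roots outside the unit disk. The hypothesis says exactly that $M>a$. Garsia entropy is known to be governed by Mahler measure~\cite{bv}; we prove the estimate that we need.

Let $\Phi$ be the $(k+e)\times k$ matrix of multiplication by $P$ on polynomials of degree less than $k$. For every monic real polynomial $Q$, Landau's inequality gives $\|PQ\|_2\ge M$, where the norm is that of the coefficient vector. Gram--Schmidt therefore gives $\det(\Phi^\top\Phi)\ge M^{2k}$. By Cauchy--Binet, some $k$ rows form a matrix $\Phi'$ with
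\[
|\det\Phi'|\ge M^k\binom{k+e}{e}^{-1/2}.
\]

Let $p$ be uniform on $\{0,\dots,N-1\}$. By Gauss's lemma, the words of length $k+e$ with a given sum lie in one coset of $\Phi\Z^k$. They project injectively into a coset of $\Phi'\Z^k$. The translates of $\Phi'[0,1)^k$ by these projected points are disjoint, and lie in a cube of side $N+\|P\|_1$. So there are at most $(N+\|P\|_1)^k/|\det\Phi'|$ such words. It follows that
\[
G(p)\ge\ln M-\ln(1+\|P\|_1/N),
\]
which exceeds $\ln a$ for large $N$. Apply (D2) and Theorem~\ref{th:dim}(c), after translating the support of $p$ so that $U+V$ is nonnegative.

\emph{Part (d).} For an integer $t\ge1$ and $i\in\Z$, let $\alpha_i$ be $ta^i$ minus its nearest integer. Then $|\alpha_i|\le ct\vartheta^{|i|}$, with $c$ and $\vartheta<1$ depending only on $a$. For $i\ge0$, this holds because the trace of $a^i$ is an integer.

Take any steady state for $W=0$, and extend its loop to a stationary process indexed by $\Z$. Since $X_0=\sum_{j\ge0}T_ja^{-j-1}$, the variable $ta^kX_0$ has the same law modulo $1$ as $\sum_{i<k}\alpha_iT_{-i}$. Let $k\to\infty$. Because $X_0$ has a density, the Riemann--Lebesgue lemma gives
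\begin{equation}\label{eq:fourier}
\E\exp\Big(2\pi\mathrm i\sum_{i\in\Z}\alpha_iT_{-i}\Big)=0 .
\end{equation}

Suppose that $\Gs=\ln a$. By \eqref{eq:almostiid}, some sequence of such processes converges weakly to an i.i.d.\ process, with some marginal $p$. The integrand in \eqref{eq:fourier} is continuous in the product topology. Hence, with $\hat p(y)=\sum_gp_ge^{2\pi\mathrm igy}$,
\[
\prod_{i\in\Z}\hat p(ta^i)=0\qquad\text{for every integer }t\ge1 .
\]
We have $|1-\hat p(ta^i)|\le2\pi n|\alpha_i|$, which is summable. So for each $t$ some factor vanishes, and its index satisfies $0<|i|\le c'\ln(2t)$.

On the other hand, $\hat p$ has at most $n-1$ zeros modulo $1$. Also, $a^i$ is irrational for $i\ne0$, since otherwise all conjugates of $a$ would have modulus $a$. Each $i\neq0$ therefore serves at most $n-1$ values of $t$. Counting the integers $t\le N$ gives $N\le2c'(n-1)\ln(2N)$, which is false for large $N$. \hfill$\square$

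\section{Proof of Proposition~\ref{pr:golden}}\label{app:golden}

Put $\tau=(5-\sqrt5)/10$. The greedy gate $T=\fl{\varphi X}$ on $[0,1)$ has an ergodic invariant density, equal to $(5+3\sqrt5)/10$ on $[0,1/\varphi)$ and to $(5+\sqrt5)/10$ on $[1/\varphi,1)$~\cite{renyi57}. It has $\Pr(T=1)=\tau$. Thus $\Gh\le h_b(\tau)$ by Theorem~\ref{th:exact}(a). Moreover, the greedy expansion of almost every point has a frequency $\tau$ of ones.

Now take any steady state for $W=0$, and let $y=\varphi^{-2}X_0\in[0,1)$. Let $y_k$ be the number with base-$\varphi$ digits $0,0,T_0,\dots,T_{k-1}$. Then $0\le y-y_k\le\varphi^{-k}$.

Replacing $011$ by $100$ preserves the value of a word and reduces its number of ones. Repeat this while possible. A word of value below $1$ cannot begin with $11$, so the final word contains no $11$. It is therefore the greedy expansion of $y_k$, and it has at most $\sum_{j<k}T_j$ ones.

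The greedy prefixes of length $j$ cut $[0,1)$ into $O(\varphi^j)$ intervals. For $j=\fl{k-\sqrt k}$, the points within $\varphi^{-k}$ of an endpoint have measure $O(\varphi^{-\sqrt k})$. Since $y$ has a density, the Borel--Cantelli lemma shows that, almost surely, $y$ and $y_k$ share their first $\fl{k-\sqrt k}$ greedy digits for all large $k$. Hence $\liminf k^{-1}\sum_{j<k}T_j\ge\tau$ almost surely, and Fatou's lemma gives $\Pr(T=1)\ge\tau$.

The symmetry $x\mapsto\varphi-x$ exchanges the two experts, so $\Pr(T=0)\ge\tau$ as well. Therefore $H(T)\ge h_b(\tau)$. Theorem~\ref{th:exact}(b) with $W=0$ now gives $\Gh\ge h_b(\tau)$. \hfill$\square$

\end{document}
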